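# Minimax structure identification without strong sparsity for semiparametric quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large a component of an ultra-high dimensional varying coefficient or additive quantile regression model must be for its structure to be identified, when the other components may be arbitrarily many and arbitrarily weak. We assume that the Hölder norms of order $\beta\ge2$ of the components have a bounded sum, that the conditional error density is bounded, Lipschitz and bounded away from zero at the quantile, and that the covariates are bounded and none is nearly determined by the others. For $p\ge n^2$ and $\log p=o(n)$, the minimax threshold is $(\log p/n)^{5/12}$ for both the parametric and the nonparametric part of a component. It is attained by correcting a Lasso-type estimate with one sequentially chosen sign per observation. For the parametric parts this takes polynomial time. For the nonparametric parts we give procedures running in time $\exp(O(D))$, for $D\ge\log p$, and prove that all statistics of degree $D$ fail below a constant multiple of the threshold attained. When $\beta=2$ and $p$ is polynomial in $n$, the polynomial-time procedure attains $n^{-5/13}$ up to logarithms. The degree bound is evidence, not a proof, that no polynomial-time procedure does better.

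**Keywords:** Additive models; debiasing; low-degree method; minimax threshold; structure identification; varying coefficient models; weak sparsity.

## 1 Introduction

We study simultaneous variable selection and structure identification in varying coefficient and additive quantile regression models with $n$ observations and $p\gg n$ covariates. Each component is split into a parametric part, which is constant or linear, and an orthogonal nonparametric part. A procedure should report no part that is zero and every part that exceeds a threshold. We find the smallest possible threshold when the component norms are only summable. Under the smoothness, error and design conditions summarized in the abstract, it is of order
$$r_n=(\log p/n)^{5/12}.$$
We also show what can be attained within a given computing time, and prove a low-degree lower bound of the same order, including the logarithmic factors.

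Our starting point is Honda, Ing and Wu [14], who proved selection consistency of an adaptively weighted group Lasso and of an information criterion. They require a bounded number of relevant components and $\log p=o(n^{1/5})$. They also require every nonzero part to be much larger than $n^{-2/5}(\log p)^{1/2}$. Their smoothness condition bounds the sum of the norms of the components, and it remains meaningful without these three requirements. We keep it and drop the other three, asking only $p\ge n^2$ and $\log p=o(n)$. In exchange, our design condition concerns all covariates jointly, whereas theirs concerns submodels of bounded size.

Structure identification was studied earlier in [27] and [20], and a recent Bayesian treatment is [18]. Estimation and selection in sparse additive quantile models are treated in [24] and [21], and estimation of additive mean models with summable norms in [26]. For sparse additive signals in Gaussian white noise, selection and detection boundaries are given in [6] and [19]. There the thresholds for one component are, up to logarithms, $n^{-1/2}$ for a coefficient and the testing rate $n^{-2\beta/(4\beta+1)}$ of [16] for a function. We show that neither is attainable in our setting. The cause is the unknown dependence of the error density on the covariates: both return when that density is known at the quantile.

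Our estimator is a debiased one, as in [17] and [1] for means and [2] and [12] for quantiles. The debiasing weights for a quantile must balance the covariates multiplied by the conditional density. [2] and [12] estimate this density from models at neighbouring quantile levels, and assume that the ideal weights have an approximately sparse representation. We have neither assumption, so we choose the weights sequentially. Predictable weights were used for adaptively collected data in [9]. Our rule for choosing them applies the ideas of approachability [3] and defensive forecasting [25] to inner products of imbalances, and combines them with Maurey's sampling argument [22].

Our lower bounds align two undetectable perturbations, as in [23] and [7]. The low-degree method is described in [15], and we count degree in observations as in [5]. A trade-off of the same type was found for sparse principal components in [10].

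Section 2 describes the procedures and Section 3 states the results. Section 4 gives the assumptions and the main proofs. Two technical results are proved in the supplement.

We write $|\cdot|$ for the Euclidean norm, the size of a finite set and the length of an interval. For functions on $[0,1]$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$. The Hölder norm $\|\cdot\|_\beta$ is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder constant of the last one. The generic constant $C$ depends only on $\tau$ and the constants in the assumptions, and $a_n\sim b_n$ means that the ratio is bounded above and below by such constants. Throughout, $\delta=\log p/n$.

## 2 Simultaneous variable selection and structure identification

### 2.1 Varying coefficient models

We observe $n$ i.i.d. copies of $(Y,W)$, where $W=(X_1,\dots,X_p,Z)\in[-1,1]^p\times[0,1]$ and
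$$Y=g(W)+\epsilon,\qquad g(W)=g_0(Z)+\sum_{j=1}^pX_jg_j(Z),\qquad \mathrm P(\epsilon\le0\mid W)=\tau. \tag{1}$$
The level $\tau\in(0,1)$ is fixed. Put $V_j=Z$ and $B_0\equiv1$. For $j\ge1$ write
$$g_j=c_jB_0+g_j^\perp,\qquad c_j=\langle g_j,B_0\rangle. \tag{2}$$
The structure to be identified consists of $\mathcal S_1^0=\{j: c_j\ne0\}$ and $\mathcal S_2^0=\{j:g_j^\perp\ne0\}$.

Let $\mathcal A$ consist of the functions $\pm X_jI\{Z\ge l/n\}$ for $0\le j\le p$ and $0\le l\le n$, where $X_0=1$. Put $\mathcal H=M\operatorname{conv}(\mathcal A)$, where $M$ bounds the sum of the component norms. Divide $[0,1]$ into equal intervals $I_1,\dots,I_L$. Let $\mathcal G_L$ be the space of functions that are polynomials of degree less than $\beta$ on each interval.

Fix $j\ge1$, integers $L,m\ge1$, and a vector $\mathbf B$ of orthonormal functions in $\mathcal G_L$. For a function $h$ of the form (1), put $Th=\int_0^1\mathbf Bh_j$. We estimate $Tg$ using the tuning parameters
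$$\gamma_q=\Big(1+\frac L{q\log p}\Big)^{1/2},\quad b=\delta^{1/6}\gamma_m^{1/3},\quad \nu=\Big(\frac\delta b\Big)^{1/2},\quad \eta_q=\frac{c_0bq}{n\gamma_q},\quad A=\frac{4\kappa^2}{f_0}. \tag{3}$$
Here $c_0\in(0,1)$ is a small constant, and $\kappa$ and $f_0$ are the design and density bounds of Section 4. Split the sample into three parts of size $N=\lfloor n/3\rfloor$.

**Step 1: initial estimate.** Let $\rho_\tau(t)=t(\tau-I\{t\le0\})$. On the first part, define
$$R_I(h)=\frac1N\sum_iI\{V_{ij}\in I\}\rho_\tau(Y_i-h(W_i)),\qquad I\in\{[0,1],I_1,\dots,I_L\}.$$
Let $\widehat g$ minimize $\max_I|I|^{-1/2}\{R_I(h)-\min_{\mathcal H}R_I\}$ over $h\in\mathcal H$. This requires only linear programming.

**Step 2: choice of signs.** Index the second part by $i=1,\dots,N$, and put
$$\mathbf B_i=\mathbf B(V_{ij}),\qquad K_i=\frac{I\{|Y_i-\widehat g(W_i)|\le b\}}{2b},\qquad U_i=\tau-I\{Y_i\le\widehat g(W_i)\}.$$
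Given signs $s_i\in\{-1,1\}$, the imbalance of a function $h$ is
$$\mathbf S_i(h)=\sum_{t\le i}\boldsymbol\xi_t(h),\qquad \boldsymbol\xi_t(h)=Th-As_tK_th(W_t)\mathbf B_t. \tag{4}$$

For $q\in\{1,m\}$, a *monitor of level $q$* is a pair $\alpha$ of $q$-tuples from $\mathcal A$. Let $a$ and $a'$ be the averages of its two tuples. Put $\mathbf u_{i\alpha}=\eta_q\mathbf S_{i-1}(a)$ if this vector has length at most $c_0bL^{-1/2}$, and $\mathbf u_{i\alpha}=\mathbf 0$ otherwise. Starting from $\pi_{0\alpha}=|\mathcal A|^{-2q}$, define recursively
$$s_i=\operatorname{sign}G_i(W_i),\qquad G_i(W)=\sum_\alpha\pi_{i-1,\alpha}\,a'(W)\,\mathbf u_{i\alpha}^T\mathbf B(V_j), \tag{5}$$
$$\pi_{i\alpha}=\pi_{i-1,\alpha}(1+d_{i\alpha}),\qquad d_{i\alpha}=\mathbf u_{i\alpha}^T\boldsymbol\xi_i(a')-\nu|\mathbf u_{i\alpha}|, \tag{6}$$
where $\operatorname{sign}0=1$. The sign $s_i$ depends on $W_i$ and the earlier observations, but not on $Y_i$.

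**Step 3: correction.** Set
$$\widehat{\boldsymbol\theta}=T\widehat g+\frac AN\sum_{i=1}^Ns_iU_i\mathbf B_i. \tag{7}$$
Repeat Steps 2 and 3 on the third part to obtain $\widehat{\boldsymbol\theta}'$.

We use this construction twice for each $j$. With $L=m=1$ and $\mathbf B=B_0$, (7) is our estimate $\widehat c_j$ of $c_j$. For the nonparametric part, put $D_n=r_n^{-1/\beta}$ and
$$r_n(D)=r_n\{1\vee(D_n/D)\}^{\beta/(6\beta+1)},\qquad D\ge1. \tag{8}$$
Choose $1\le m\le\lceil D_n/\log p\rceil$ and take $L=\lceil r_n(m\log p)^{-1/\beta}\rceil$. Let $\mathbf B$ be an orthonormal basis of the part of $\mathcal G_L$ orthogonal to $1$ and $B_0$. We estimate $\|g_j^\perp\|$ by
$$\widehat v_j=\{0\vee\widehat{\boldsymbol\theta}^T\widehat{\boldsymbol\theta}'\}^{1/2}.$$

For large $n$ we have $|\mathcal A|\le p^2$. Hence the computation consists of polynomially many linear programs of size polynomial in $p$, and $p^{4m+O(1)}$ further arithmetic operations.

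### 2.2 Additive models

Here $W=(X_1,\dots,X_p)\in[0,1]^p$ and
$$g(W)=g_0+\sum_{j=1}^pg_j(X_j),\qquad\int_0^1g_j=0\quad(j\ge1), \tag{9}$$
where $g_0$ is a constant. Put $V_j=X_j$ and $B_0(v)=\sqrt{12}(v-1/2)$, so that (2) separates the linear and nonlinear parts. Let $\mathcal A$ consist of the functions $\pm I\{X_j\ge l/n\}$ for $1\le j\le p$ and $0\le l\le n$.

Everything else is unchanged. Both choices of $\mathbf B$ are orthogonal to constants, so $Th$ does not depend on how the components of $h$ are centred.

## 3 Consistency results and lower bounds

All results hold for both models. Let $\mathcal P$ be the class of distributions satisfying Assumptions C1–C3 of Section 4. These are the summability, error and design conditions, with fixed constants $\beta\ge2$, $M$, $f_0$, $f_1$ and $\kappa$ that the procedures may use. Assumption C4 is that $p\ge n^2$ and $\log p=o(n)$.

### 3.1 Attainable thresholds

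**Theorem 1** *Suppose that Assumptions C1–C4 hold and $c_0$ is small enough. There is a constant $C^*$ such that, for all large $n$, all $1\le m\le\lceil D_n/\log p\rceil$ and all $P\in\mathcal P$, with probability at least $1-1/p$,*
$$\max_{1\le j\le p}|\widehat c_j-c_j|\le C^*r_n\qquad\text{and}\qquad\max_{1\le j\le p}\big|\widehat v_j-\|g_j^\perp\|\big|\le C^*r_n(m\log p).$$

We say that $(\widehat{\mathcal S}_1,\widehat{\mathcal S}_2)$ *identifies the structure at thresholds* $(t_1,t_2)$ if
$$\{j:|c_j|\ge t_1\}\subset\widehat{\mathcal S}_1\subset\mathcal S_1^0\qquad\text{and}\qquad\{j:\|g_j^\perp\|\ge t_2\}\subset\widehat{\mathcal S}_2\subset\mathcal S_2^0$$
with probability tending to one, uniformly over $\mathcal P$. This gives exact recovery whenever every nonzero part reaches its threshold. The next statement is immediate from Theorem 1.

**Corollary 1** *Under the assumptions of Theorem 1, the sets*
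$$\widehat{\mathcal S}_1=\{j:|\widehat c_j|>C^*r_n\},\qquad\widehat{\mathcal S}_2=\{j:\widehat v_j>C^*r_n(m\log p)\}$$
*identify the structure at thresholds $(3C^*r_n,\,3C^*r_n(m\log p))$. For $m=\lceil D_n/\log p\rceil$, both thresholds equal $3C^*r_n$.*

For $\beta=2$ and polynomial $p$, $r_n$ is smaller than the rate $n^{-2/5}$ for estimating a single function. Thus a nonparametric part can be found while it is still too small to be estimated with small relative error.

Let $f(\cdot\mid W)$ be the conditional density of $\epsilon$.

**Corollary 2** *Suppose that Assumptions C1–C4 hold and the function $f(0\mid\cdot)$ is known. Then a polynomial-time version of the procedure satisfies the bounds of Theorem 1 with right-hand sides $C\delta^{1/2}$ and $C\delta^{2\beta/(4\beta+1)}$, respectively.*

### 3.2 Lower bounds

To ensure that $\mathcal P$ contains our construction, we assume
$$M>0,\qquad f_0\le\{\tau\wedge(1-\tau)\}/6,\qquad f_1\ge1,\qquad\kappa\ge3. \tag{10}$$
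Let $P_0\in\mathcal P$ be the distribution constructed in Section 4, under which the covariates are independent and uniform, $g=0$, and $Y$ is independent of $W$. All the alternatives have the same design, so knowledge of the design does not help.

**Theorem 2** *Suppose that Assumption C4 and (10) hold. There is $c^*>0$ such that the following holds for each of the alternatives*
$$\{P\in\mathcal P:|c_1|\ge c^*r_n\}\qquad\text{and}\qquad\{P\in\mathcal P:\|g_1^\perp\|\ge c^*r_n\}.$$
*For every test of $P_0$ against the alternative, the type I error plus the maximal type II error is at least $1-o(1)$. Hence no procedure identifies the structure at thresholds $(t_1,t_2)$ with $t_1\wedge t_2\le c^*r_n$.*

Together with Theorem 1, this also shows that $r_n$ is the minimax rate, in probability, for estimating one constant or linear coefficient over $\mathcal P$.

Let $\mathcal U_D$ be the linear span of the statistics that are square integrable under $P_0$ and depend on at most $D$ observations. It contains all square integrable polynomials of degree $D$ and U-statistics of order $D$.

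**Theorem 3** *Suppose that Assumption C4 and (10) hold. There is $c^*>0$ such that, for every sequence $1\le D\le n$ and all large $n$, some prior on $\{P\in\mathcal P:\|g_1^\perp\|\ge c^*r_n(D)\}$ satisfies*
$$|\mathrm E_1F-\mathrm E_0F|\le o(1)\,\{\mathrm{Var}_0F\}^{1/2}\qquad\text{uniformly in }F\in\mathcal U_D. \tag{11}$$
*The subscripts $0$ and $1$ refer to sampling from $P_0$ and from the mixture.*

We add three comments.

First, degree $D$ is commonly used as a proxy for computing time $e^D$, up to logarithmic factors in the exponent [15, 10]. On this reading, Theorem 3 matches Theorem 1 at every running time. The proxy is a heuristic with known exceptions [13], and we do not prove a lower bound for all polynomial-time algorithms.

Second, the alternatives contain many components below the threshold. The lower bounds therefore do not apply to the smaller class in which every nonzero part is assumed to be large.

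Third, for $\beta=2$ and polynomial $p$, the thresholds are as follows up to logarithms.

| Setting | Parametric part | Nonparametric part | Status |
|---|---|---|---|
| $f(0\mid\cdot)$ known, polynomial time | $n^{-1/2}$ | $n^{-4/9}$ | attained |
| Unknown, unlimited time | $n^{-5/12}$ | $n^{-5/12}$ | minimax |
| Unknown, time $\exp(n^a)$, $0<a<5/24$ | $n^{-5/12}$ | $n^{-(5+2a)/13}$ | attained, matching degree bound |
| Unknown, polynomial time | $n^{-5/12}$ | $n^{-5/13}$ | attained, matching degree bound |

## 4 Proofs of the main theorems

We begin with the assumptions. From now on, $n$ is taken to be large.

**Assumption C1:** $\sum_{j=0}^p\|g_j\|_\beta\le M$, where $\beta\ge2$.

**Assumption C2:** For all $w,t,t'$,
$$f(0\mid w)\ge f_0>0,\qquad f(t\mid w)\le f_1,\qquad|f(t\mid w)-f(t'\mid w)|\le f_1|t-t'|.$$

No moment of $\epsilon$ and no regularity of $f$ in $w$ is needed.

**Assumption C3:** The density of each $V_j$ is at most $\kappa$. In the additive model, the conditional density $p_j(\cdot\mid X_{-j})$ of $X_j$ given the other covariates is at least $1/\kappa$ on $[0,1]$. In the varying coefficient model, the density $p_Z$ of $Z$ and the functions $\sigma_j^2(Z)=\mathrm E\{\mathrm{Var}(X_j\mid X_{-j},Z)\mid Z\}$ are at least $1/\kappa$.

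**Assumption C4:** $p\ge n^2$ and $\delta\to0$.

Put $\omega=1/p_j(X_j\mid X_{-j})$ in the additive model, and
$$\omega=\frac{X_j-\mathrm E(X_j\mid X_{-j},Z)}{p_Z(Z)\sigma_j^2(Z)}$$
in the varying coefficient model. Integrating first over $X_j$ gives, for every bounded $h$ of the form of the model,
$$Th=\mathrm E\{\omega\,h(W)\mathbf B(V_j)\},\qquad|\omega|\le2\kappa^2. \tag{12}$$
For $\phi=\mathbf u^T\mathbf B$, Assumption C3 and the equivalence of norms on polynomials give
$$\mathrm E\phi(V_j)^2\le\kappa|\mathbf u|^2,\qquad\sup_{I_l}\phi^2\le CL\int_{I_l}\phi^2,\qquad\sup_v|\mathbf B(v)|^2\le CL. \tag{13}$$

In both uses of the construction, $L\le2\delta^{-5/24}$, $m\le1+\delta^{-5/24}/\log p$ and $\delta^{1/6}\le b\le(2L\delta)^{1/6}$. Therefore
$$bL^{1/2}\to0,\qquad m^3L\delta/b\to0,\qquad L\delta^{1/2}/b\to0. \tag{14}$$
Indeed, these quantities are $O(\delta^{1/36})$, $O(\delta^{5/8}+(\log p)^{-3})$ and $O(\delta^{1/8})$, respectively. Considering $D\ge D_n$ and $D<D_n$ separately in (8), we also find
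$$r_n(1+L/D)^{1/6}\sim r_n(D)\qquad\text{when }L=\lceil r_n(D)^{-1/\beta}\rceil. \tag{15}$$

Let $g^*$ be obtained from $g$ by replacing each $g_j(v)$ with $g_j(\lfloor nv\rfloor/n)$. Writing each step function as its initial value plus its jumps shows that $g^*\in\mathcal H$. Moreover, $|g-g^*|\le M/n$ and $|Tg-Tg^*|\le M/n$. Put $\Delta=g^*-\widehat g$. Since $\mathcal A$ is symmetric, $\Delta/(2M)\in\operatorname{conv}(\mathcal A)$.

Expectations involving $\Delta$ are conditional on the first part of the sample. The symbol $\mathrm E_{i-1}$ conditions also on the first $i-1$ observations of the second part. The following two results are proved in the supplement.

**Lemma 1** *With probability at least $1-p^{-3}$, for all $\phi=\mathbf u^T\mathbf B(V_j)$ with $|\mathbf u|=1$,*
$$\mathrm E\Delta^2\le C\delta^{1/2},\qquad\mathrm E(|\phi|\Delta^2)\le CL^{1/4}\delta^{1/2},\qquad\mathrm E(\phi^2\Delta^2)\le C(L\delta)^{1/2}. \tag{16}$$

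**Proposition 1** *Suppose that (16) holds and $c_0$ is small enough. With conditional probability at least $1-Cp^{-3}$,*
$$|\mathbf S_N(\Delta)|\le Cn\nu\gamma_m^{1/2}.$$

The procedure does not know $\Delta$, so Proposition 1 is the central step. We shall also use the following consequences of Assumption C2, where $\overline K(W_i)=\mathrm E(K_i\mid W_i)$:
$$0\le K_i\le C/b,\qquad\mathrm E(K_i^2\mid W_i)\le C/b,\qquad|\overline K(W)-f(0\mid W)|\le C(b+|\Delta(W)|). \tag{17}$$

**Proof of Theorem 1)** Fix $j$ and one of the two uses of the construction, and work on the event (16). Put
$$\bar r=r_n\gamma_m^{1/3}=b\delta^{1/4}=\nu\gamma_m^{1/2}.$$
By (14), $L^{1/4}\delta^{1/2}=(bL^{1/2})^{1/2}\nu\le\bar r$. Definitions (4) and (7) give the identity
$$\widehat{\boldsymbol\theta}-Tg^*=-\frac{\mathbf S_N(\Delta)}N+\frac AN\sum_{i=1}^N\mathbf e_i,\qquad\mathbf e_i=s_i\{U_i-K_i\Delta(W_i)\}\mathbf B_i. \tag{18}$$

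By Assumption C2, $\mathrm E(U_i\mid W_i)$ differs from $f(0\mid W_i)\Delta(W_i)$ by at most $C\{\Delta(W_i)^2+n^{-1}\}$. With (17), this yields
$$|\mathrm E\{U_i-K_i\Delta(W_i)\mid W_i\}|\le C\{b|\Delta(W_i)|+\Delta(W_i)^2+n^{-1}\}. \tag{19}$$
The sign $s_i$ is determined by $W_i$ and the past. Taking inner products with unit vectors and using (13) and (16), we obtain
$$|\mathrm E_{i-1}\mathbf e_i|\le C(b\delta^{1/4}+L^{1/4}\delta^{1/2})\le C\bar r.$$

Let $\boldsymbol\zeta=AN^{-1}\sum_i(\mathbf e_i-\mathrm E_{i-1}\mathbf e_i)$. For a fixed unit vector $\mathbf u$, (13), (14), (16) and (17) give
$$|\mathbf u^T\mathbf e_i|\le CL^{1/2}/b,\qquad\mathrm E_{i-1}(\mathbf u^T\mathbf e_i)^2\le C\{1+(L\delta)^{1/2}/b\}\le C.$$
Freedman's inequality [11] states that an average of $N$ martingale differences, bounded by $H$ and with conditional variances at most $v$, exceeds $C\{(vx/N)^{1/2}+Hx/N\}$ in absolute value with probability at most $2e^{-x}$. Taking $x=6\log p$ and using (14), we get
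$$\mathrm P(|\mathbf u^T\boldsymbol\zeta|>C\delta^{1/2})\le2p^{-6}. \tag{20}$$
Thus (18) and Proposition 1 show that, with probability at least $1-Cp^{-3}$,
$$\widehat{\boldsymbol\theta}=\boldsymbol\theta+\mathbf r+\boldsymbol\zeta,\qquad\boldsymbol\theta=Tg,\qquad|\mathbf r|\le C\bar r. \tag{21}$$

For the parametric part, $\boldsymbol\theta=c_j$ and $\bar r\le2r_n$. The first bound follows from (20) and (21).

For the nonparametric part, write $\widehat{\boldsymbol\theta}'=\boldsymbol\theta+\mathbf r'+\boldsymbol\zeta'$ in the same way. Applying (20) to each coordinate gives $|\boldsymbol\zeta'|\le C(L\delta)^{1/2}$. Given the first part, $(\mathbf r,\boldsymbol\zeta)$ and $(\mathbf r',\boldsymbol\zeta')$ are independent. So (20) may be applied to each in a direction determined by the other, which gives
$$|\boldsymbol\zeta^T(\boldsymbol\theta+\mathbf r')|+|(\boldsymbol\theta+\mathbf r)^T\boldsymbol\zeta'|\le C\delta^{1/2}(|\boldsymbol\theta|+\bar r),\qquad|\boldsymbol\zeta^T\boldsymbol\zeta'|\le CL^{1/2}\delta\le C\bar r^2.$$
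Consequently, with probability at least $1-Cp^{-3}$,
$$\big|\widehat v_j^2-|\boldsymbol\theta|^2\big|\le C(\bar r|\boldsymbol\theta|+\bar r^2).$$
Considering $|\boldsymbol\theta|\ge\bar r$ and $|\boldsymbol\theta|<\bar r$ separately, we conclude that $|\widehat v_j-|\boldsymbol\theta||\le C\bar r$.

Now $|\boldsymbol\theta|$ is the norm of the projection of $g_j^\perp$ on $\mathcal G_L$. By Taylor's theorem it differs from $\|g_j^\perp\|$ by at most $CL^{-\beta}$. Both $L^{-\beta}$ and $\bar r$ are at most $Cr_n(m\log p)$, by the choice of $L$ and (15). A union bound over $j$ finishes the proof. ∎

**Proof of Corollary 2)** Use $K_i=f(0\mid W_i)$ and $b=m=1$. Take $L=1$ for the parametric part and $L=\lceil\delta^{-2/(4\beta+1)}\rceil$ for the nonparametric part. Then (17) and the last two relations in (14) hold.

The proof of Proposition 1 uses the first relation in (14) only to handle the set where $\overline K<f_0/2$, and this set is now empty. Its conclusion becomes $|\mathbf S_N(\Delta)|/N\le CL^{1/4}\delta^{1/2}$. The term $b|\Delta|$ disappears from (19). Hence the proof of Theorem 1 applies with $\bar r=L^{1/4}\delta^{1/2}$, which gives the stated rates. ∎

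Theorem 2 will follow from the case $D=n$ of the next argument.

**Proof of Theorem 3)** *The null distribution.* Let the covariates be independent and uniform on their ranges, so that Assumption C3 holds. Put $\varphi_0=\{\tau\wedge(1-\tau)\}/3$. Let $\varphi$ equal $\varphi_0$ on
$$[\,1/2-\tau/\varphi_0,\ (1-\tau)/\varphi_0-1/2\,]$$
and decrease linearly to zero over a unit interval on each side. Then $\varphi$ is a density, and its distribution function satisfies $\Phi(y)=\tau+\varphi_0y$ on $[-2,2]$. Under $P_0$, the response has density $\varphi$ and is independent of $W$.

*The prior.* Fix three smooth functions:

- $\psi_1$ is supported in $[-2,2]$, satisfies $|\psi_1''|\le1/4$, and equals $a_0y$ on $[-1,1]$ for some $a_0>0$.
- $\psi_2$ is supported in $[-2,2]$ and equals $1$ on $[-1,1]$.
- $\psi_3\ne0$ is supported in $(0,1)$, is bounded by $1$, and is orthogonal to all affine functions.

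Let $c>0$ be a small constant, and put
$$L=\lceil r_n(D)^{-1/\beta}\rceil,\quad\gamma=(1+L/D)^{1/2},\quad k=\lceil\delta^{-1/2}\rceil,\quad R=ck^{-1/2},\quad b=(c\gamma/k)^{1/3}.$$
Then $b\to0$ and $R/b\to0$. The constants $C$ below do not depend on $c$.

Draw a uniform $k$-subset $J$ of $\{2,\dots,p\}$. Independently, draw i.i.d. uniform signs $\varepsilon_l$ and set
$$u(v)=\sum_{l=1}^L\varepsilon_l\psi_3(Lv-l+1).$$
Put $\bar u=u(X_1)$ in the additive model and $\bar u=X_1u(Z)$ in the varying coefficient model.

Let $X_J$ be $k^{-1/2}$ times the sum of the standardized $X_j$, $j\in J$, and let $\widetilde X_J=X_JI\{|X_J|\le3\}$. Both variables are centred. Since $\mathrm EX_J^4\le3$, the number $\mu=\mathrm E(X_J\widetilde X_J)$ lies in $[2/3,1]$. Define
$$\vartheta=a_0\mu bR/\varphi_0,\qquad g(W)=RX_J+\vartheta\bar u,\qquad\Omega(W)=(a_0b\bar u\widetilde X_J-\varphi_0)\,g(W).$$
Under $P_{J,u}$, the conditional distribution function of $Y$ is
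$$\Phi(y)-b^2\bar u\widetilde X_J\,\psi_1(y/b)+\Omega(W)\psi_2(y). \tag{22}$$

*Membership in the alternative.* By (15), $\vartheta\sim c^{4/3}r_n(D)$. The first component is $g_1=g_1^\perp=\vartheta u$, so $\|g_1^\perp\|=\vartheta\|\psi_3\|\ge c^*r_n(D)$. Also,
$$\sum_j\|g_j\|_\beta\le C(Rk^{1/2}+\vartheta L^\beta)\le Cc,\qquad|g|+|\Omega|\le Cc.$$
Hence Assumption C1 holds and $|g|\le1$ when $c$ is small.

The derivative of (22) is
$$\varphi(y)-b\bar u\widetilde X_J\,\psi_1'(y/b)+\Omega(W)\psi_2'(y). \tag{23}$$
The two perturbations integrate to zero and have disjoint supports inside $[-2,2]$. For small $c$ and large $n$, each is bounded by $\varphi_0/2$ and has Lipschitz constant at most $3/4$. So (23) is a density that is bounded by $1$, is $1$-Lipschitz, and is at least $\varphi_0/2$ on $[-2,2]$.

If $\widetilde X_J\ne0$, then $|g|\le3R+\vartheta\le b$, and so $\psi_1(g/b)=a_0g/b$. Therefore, for every $W$, the value of (22) at $y=g(W)$ is
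$$\tau+\varphi_0g-a_0b\bar u\widetilde X_Jg+\Omega=\tau.$$
Thus $g$ is exactly the conditional quantile, Assumption C2 holds, and $P_{J,u}\in\mathcal P$.

*Correlations.* Let $\ell$ and $\ell^\circ$ be the one-observation likelihood ratios, relative to $P_0$, of two independent draws $(J,u)$ and $(J^\circ,u^\circ)$. By (23) and the disjointness of the supports,
$$\chi:=\mathrm E_0\{(\ell-1)(\ell^\circ-1)\}=C_1b^3\,\mathrm E(\bar u\bar u^\circ)\,\mathrm E(\widetilde X_J\widetilde X_{J^\circ})+C_2\,\mathrm E(\Omega\Omega^\circ),$$
where $C_i=\varphi_0^{-1}\int(\psi_i')^2$.

Condition on $X_1$, and also on $Z$ in the varying coefficient model. Then $\Omega$ is a symmetric function of $(X_j)_{j\in J}$ with second moment at most $CR^2$. Its mean is $(a_0\mu bR-\varphi_0\vartheta)\bar u$, which is zero by the choice of $\vartheta$.

Put $H=|J\cap J^\circ|$. Let $F$ and $F^\circ$ be centred symmetric functions of the coordinates in $J$ and $J^\circ$, respectively. Then
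$$|\mathrm E(FF^\circ)|\le(H/k)\{\mathrm EF^2\,\mathrm E(F^\circ)^2\}^{1/2};$$
compare [8]. Indeed, both functions may be replaced in $\mathrm E(FF^\circ)$ by their conditional expectations given the common coordinates. This retains the fraction $\binom Ht/\binom kt\le H/k$ of the variance of the order-$t$ part of each Hoeffding decomposition, and the Cauchy–Schwarz inequality applies.

Since $n/k^2\le\log p$, it follows that
$$n|\chi|\le Cn\frac Hk\{b^3|\langle u,u^\circ\rangle|+R^2\}\le Cc\,H\{1+\gamma|\langle u,u^\circ\rangle|\}\log p. \tag{24}$$
The variable $\langle u,u^\circ\rangle$ is $\|\psi_3\|^2$ times an average of $L$ independent signs, and it is independent of $H$. By Khintchine's inequality, its $L_t$ norm is at most $1\wedge(t/L)^{1/2}$. Hence
$$\mathrm E\{1+\gamma|\langle u,u^\circ\rangle|\}^t\le3^t\qquad\text{for }1\le t\le D. \tag{25}$$

*Conclusion.* Let $\ell_i$ be $\ell$ evaluated at the $i$th observation. The orthogonal projection of $\prod_i\ell_i$ on $\mathcal U_D$ is $\sum_{|I|\le D}\prod_{i\in I}(\ell_i-1)$, where $I$ ranges over subsets of $\{1,\dots,n\}$. So the square of the best constant in (11) equals $\sum_{1\le t\le D}\binom nt\mathrm E\chi^t$.

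Choose $c$ so that $3Cc\le1/4$, with $C$ as in (24). By (24) and (25), this sum is at most
$$\sum_{t\ge1}\frac{\mathrm E(H\log p/4)^t}{t!}=\mathrm Ep^{H/4}-1.$$
For $x\ge0$, we have $\mathrm E(1+x)^H=\sum_tx^t\mathrm E\binom Ht\le\{1+xk/(p-1)\}^k$. Since $k^2\le n\le p^{1/2}$,
$$\mathrm Ep^{H/4}-1\le\exp\{k^2p^{1/4}/(p-1)\}-1\to0.$$
This proves (11). ∎

**Proof of Theorem 2)** Take $D=n$. Then $r_n(D)=r_n$ and every test belongs to $\mathcal U_n$. So (11) proves the claim for the second alternative.

For the first alternative, repeat the construction with $\gamma=1$ and the nonrandom function $u=B_0/\sqrt3$. Then $|u|\le1$, $\|u\|_\beta\le C$ and $c_1=\vartheta/\sqrt3\sim c^{4/3}r_n$. The bound (25) holds for all $t$, and the rest of the proof is unchanged.

Finally, a procedure that identifies the structure at $t_i\le c^*r_n$ would give the uniformly consistent test $I\{1\in\widehat{\mathcal S}_i\}$, which is impossible. ∎

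## Supplement

### S.1 Technical results for Theorem 1

**Proof of Lemma 1)** For each interval $I$ in Step 1, let
$$\Xi_I=\sup_{h\in\mathcal H}\big|R_I(h)-R_I(g)-\mathrm E\{R_I(h)-R_I(g)\}\big|.$$
The summands are bounded by $2M$ and have variance at most $4M^2\kappa|I|$. The check function is $1$-Lipschitz. Symmetrization, contraction and the maximal inequality for the finite set $\mathcal A$ therefore give $\mathrm E\Xi_I\le C(|I|\delta)^{1/2}$; see [4].

Bousquet's inequality [4] states that such a supremum, for summands bounded by $H$ with variance at most $v$, exceeds twice its mean plus $C\{(vx/N)^{1/2}+Hx/N\}$ with probability at most $e^{-x}$. Take $x=6\log p$ and note that $L\delta\le1$. With probability at least $1-p^{-3}$,
$$\Xi_I\le C(|I|\delta)^{1/2}\quad\text{for all }I. \tag{S.1}$$

By Assumption C2, for $|t|\le2M$,
$$\frac{t^2}C\le\mathrm E\{\rho_\tau(\epsilon-t)-\rho_\tau(\epsilon)\mid W\}=\int_0^t\{\mathrm P(\epsilon\le x\mid W)-\tau\}\,dx\le Ct^2. \tag{S.2}$$
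By (S.1), (S.2) and $|g-g^*|\le M/n$, the criterion of Step 1 is at most $C\delta^{1/2}$ at $g^*$. The same bound then holds at its minimizer $\widehat g$. Hence $R_I(\widehat g)-R_I(g^*)\le C(|I|\delta)^{1/2}$ for all $I$. Using (S.1) and (S.2) again, we obtain
$$\mathrm E(\Delta^2I\{V_j\in I\})\le C(|I|\delta)^{1/2}.$$

The case $I=[0,1]$ is the first bound in (16). By (13),
$$\mathrm E(\phi^2\Delta^2)\le C\sum_lL\Big(\int_{I_l}\phi^2\Big)(\delta/L)^{1/2}=C(L\delta)^{1/2},$$
which is the third. The second follows from the other two by the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 1)** We use Ville's inequality: a nonnegative supermartingale started at $x_0$ ever reaches $x$ with probability at most $x_0/x$. It has the following consequence for adapted variables $Q_t\in[0,H]$. With probability at least $1-p^{-6}$,
$$\sum_{t\le i}Q_t\le2\sum_{t\le i}\mathrm E_{t-1}Q_t+6H\log p\quad\text{for all }i. \tag{S.3}$$
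Indeed, $e^y\le1+2y$ on $[0,1]$, so $\exp\{H^{-1}\sum_{t\le i}(Q_t-2\mathrm E_{t-1}Q_t)\}$ is a supermartingale.

*(a) The total weight is a supermartingale.* By (13) and (17), $|\boldsymbol\xi_i(h)|\le CL^{1/2}/b$ for $h\in\operatorname{conv}(\mathcal A)$. The truncation of $\mathbf u_{i\alpha}$ thus gives $|d_{i\alpha}|\le1/2$ for small $c_0$. In particular, all weights are positive.

By (5), (6) and (12),
$$\mathrm E_{i-1}\sum_\alpha(\pi_{i\alpha}-\pi_{i-1,\alpha})=\mathrm E_{i-1}\{\omega G_i-A\overline K|G_i|\}-\nu\sum_\alpha\pi_{i-1,\alpha}|\mathbf u_{i\alpha}|, \tag{S.4}$$
where the functions on the right are evaluated at $W_i$.

Where $\overline K\ge f_0/2$, we have $A\overline K\ge2\kappa^2\ge|\omega|$, so the integrand is nonpositive. Since $b\to0$, (17) gives $I\{\overline K<f_0/2\}\le C\Delta^2$. By (16), the first term on the right of (S.4) is therefore at most
$$C\,\mathrm E_{i-1}(|G_i|\Delta^2)\le CL^{1/4}\delta^{1/2}\sum_\alpha\pi_{i-1,\alpha}|\mathbf u_{i\alpha}|.$$
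The first relation in (14) says that $L^{1/4}\delta^{1/2}=o(\nu)$. Hence (S.4) is nonpositive.

The total initial weight is at most $2$. With probability at least $1-2p^{-3}$, no weight ever exceeds $p^3$. Now $\log(1+d)\ge d-d^2$ for $|d|\le1/2$, and $\pi_{0\alpha}\ge p^{-4q}$. So every monitor of level $q$ satisfies
$$\sum_{t\le i}d_{t\alpha}\le\sum_{t\le i}d_{t\alpha}^2+7q\log p\quad\text{for all }i. \tag{S.5}$$

*(b) Averaging over monitors.* We consider two cases:

1. $q=1$ and $h\in\mathcal A$.
2. $q=m$ and $h=\Delta/(2M)$.

Represent $h$ as the mean of a distribution on $\mathcal A$, using the point mass in case 1. Draw a monitor by sampling its $2q$ entries independently from this distribution. Write $\mathrm E_*$ for expectation over this draw. The averages $a$ and $a'$ are independent with mean $h$, and
$$\mathrm E_*a'(W)^2\le h(W)^2+1/q.$$
In both cases it follows that
$$\mathrm E_*\mathrm E\{a'(W)\,\mathbf u^T\mathbf B(V_j)\}^2\le C|\mathbf u|^2/q\quad\text{for every fixed }\mathbf u. \tag{S.6}$$
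In case 1 this is (13). In case 2 we also use (16) and $m(L\delta)^{1/2}\le1$, which follows from (14).

By (12), (17), (S.6) and $\nu^2\le1/(qb)$,
$$\mathrm E_{t-1}\mathrm E_*d_{t\alpha}^2\le\frac{C\eta_q^2}{qb}\,\mathrm E_*|\mathbf S_{t-1}(a)|^2. \tag{S.7}$$
Similarly, $\mathrm E_{t-1}|\boldsymbol\xi_t(h)|^2\le CL\,\mathrm Eh^2/b$ and $|\boldsymbol\xi_t(h)|^2\le CL/b^2$.

Apply (S.3) to $\mathrm E_*d_{t\alpha}^2$ and to $|\boldsymbol\xi_t(h)|^2$, for each of the at most $p^2+1$ pairs $(q,h)$. With probability at least $1-Cp^{-3}$, all these bounds and (S.5) hold. We work on this event from now on.

Put $\Lambda=n\nu$, so that $\Lambda^2=n\log p/b$. Since $L\le nb$ by (14), we have
$$\sum_{t\le N}|\boldsymbol\xi_t(h)|^2\le C\Lambda^2\Big(1+\frac{L\,\mathrm Eh^2}{\log p}\Big). \tag{S.8}$$

Let $i_0$ be the largest $i\le N$ such that no vector $\mathbf u_{t\alpha}$ with $t\le i$ is truncated. Since $\mathbf S_0=\mathbf 0$, we have $i_0\ge1$. Put $\overline S^{\,2}=\max_{t\le i_0}\mathrm E_*|\mathbf S_t(a)|^2$. For $t\le i_0$, linearity and the independence of $a$ and $a'$ give
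$$\mathrm E_*d_{t\alpha}=\eta_q\{\mathbf S_{t-1}(h)^T\boldsymbol\xi_t(h)-\nu\,\mathrm E_*|\mathbf S_{t-1}(a)|\}.$$
Average (S.5), and then use (S.3), (S.7) and the definition of $\eta_q$. For $i\le i_0$ this yields
$$\sum_{t\le i}\mathbf S_{t-1}(h)^T\boldsymbol\xi_t(h)\le\frac{Cn\eta_q}{qb}\overline S^{\,2}+\frac{Cq\log p}{\eta_q}+n\nu\overline S=\frac{Cc_0}{\gamma_q}\overline S^{\,2}+\frac{C\gamma_q}{c_0}\Lambda^2+\Lambda\overline S.$$
The last term is at most $c_0\overline S^{\,2}/\gamma_q+\gamma_q\Lambda^2/c_0$. Finally, use (S.8) and the identity
$$|\mathbf S_i(h)|^2=2\sum_{t\le i}\mathbf S_{t-1}(h)^T\boldsymbol\xi_t(h)+\sum_{t\le i}|\boldsymbol\xi_t(h)|^2.$$
We arrive at
$$\max_{i\le i_0}|\mathbf S_i(h)|^2\le C_3\Big\{\frac{c_0}{\gamma_q}\overline S^{\,2}+\frac{\gamma_q}{c_0}\Lambda^2+\frac{L\,\mathrm Eh^2}{\log p}\Lambda^2\Big\}, \tag{S.9}$$
where $C_3$ does not depend on $c_0$. Fix $c_0\le1/(2C_3)$. Constants may now depend on $c_0$.

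*(c) The truncation is inactive.* In case 1, $\overline S^{\,2}$ equals the left side of (S.9). Absorbing the first term on the right gives
$$\max_{h\in\mathcal A}\max_{i\le i_0}|\mathbf S_i(h)|^2\le C\Lambda^2\gamma_1^2. \tag{S.10}$$
By convexity, the same bound holds on $\operatorname{conv}(\mathcal A)$. Since $\gamma_1^2\le q\gamma_q^2$, every monitor satisfies
$$\frac{\eta_q^2|\mathbf S_{i_0}(a)|^2}{c_0^2b^2/L}\le\frac{Cq^3L\delta}b\to0$$
by (14). If $i_0<N$, no truncation would occur at step $i_0+1$, contrary to the definition of $i_0$. Hence $i_0=N$.

*(d) The imbalance of $\Delta$.* In case 2, $\mathbf S_t(a)$ is an average of $m$ independent vectors with mean $\mathbf S_t(h)$, each obeying (S.10). Therefore
$$\overline S^{\,2}\le\max_{t\le N}|\mathbf S_t(h)|^2+\frac{C\Lambda^2\gamma_1^2}m\le\max_{t\le N}|\mathbf S_t(h)|^2+C\Lambda^2\gamma_m^2.$$
Also, $L\,\mathrm Eh^2\le CL\delta^{1/2}\le C$ by (14) and (16). Substitute both bounds in (S.9) and absorb the maximum on the right. This gives $|\mathbf S_N(h)|^2\le C\Lambda^2\gamma_m$. Since $\Delta=2Mh$ and $\Lambda=n\nu$, the proposition follows. ∎
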